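\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ET}{\overline{T}}
\newcommand{\ball}{\mathcal{B}}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Series-parallel slowdown under random workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the expected makespan of an activity network grows when the network is made series-parallel. Processors are unlimited, and durations are independent and identically distributed. Suppose that every ball of radius $r$ in the network has $O(r^q)$ activities, and let $\alpha>q$. We construct one series-parallel extension, without reference to the distribution, whose slowdown is bounded in terms of the growth bound, $\alpha$, and the normalised $\alpha$th moment of the durations. The bound does not depend on the size of the network, and it covers stencil computations of every fixed dimension. The threshold is exact: for $q>1$ and $\alpha\le q$ there is no such bound. For exponential durations and $n$ activities, we show that the least slowdown is $\Theta(\log\log n)$ for the fast Fourier transform network, and of order $\log n$ in the worst case.
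\end{abstract}

\section{Introduction}

Many parallel programs are written with parallel loops and nested fork and join statements. The activity network of such a program is series-parallel (SP). The data dependencies of a computation seldom have this form, so the programmer has to add precedence constraints, and these may lengthen the execution. The ratio of the new execution time to the old is the slowdown. It measures what is lost by using a structured language.

Van Gemund conjectured that the slowdown can typically be kept within a factor of two \cite{vangemund}. Later work, much of it experimental, found the loss to be small for many applications \cite{gonzalez-thesis,gonzalez}. Salamon and Galpin \cite{salamon} showed that the factor of two fails if the workload is chosen against the extension. Their counterexample is a neighbour synchronisation network, the dependency pattern of a stencil computation. They also conjectured a bound of $4/3$ for the opposite situation, in which all durations are known before the extension is chosen.

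A programmer is usually in neither situation. Durations vary because of cache misses, contention and other accidents, so they are unknown in advance, but they are not chosen by an opponent. Salamon and Galpin warn that such variation may cause large slowdown, and propose a language construct for neighbour synchronisation. This paper asks whether random variation really does force large slowdown. We take the durations to be independent and identically distributed, fix the extension before they are drawn, and compare expected makespans.

The two extremes of synchronisation have been studied in this model. With a global barrier after every step, each step lasts as long as its slowest activity. With local synchronisation, the time per step can stay bounded as the machine grows \cite{lipman}. On a $D$-dimensional lattice it stays bounded if the durations have a finite moment of order greater than $D+1$, and this exponent cannot be lowered \cite{martin,zeng}. These results do not say what is possible with nested barriers, which is what the general SP extension provides.

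We show that nested barriers are as good as local synchronisation, up to a constant factor, under the same moment condition. The result holds for every network in which balls of radius $r$ have $O(r^q)$ activities, given a bound on a normalised moment of order $\alpha>q$ (Theorem~\ref{thm:main}). If the network is deep enough and the variation small enough, the slowdown is close to one. We know of no earlier bound independent of size, even for one-dimensional neighbour synchronisation with exponential durations.

Neither hypothesis can be relaxed. For each $q>1$ the result fails when $\alpha\le q$ (Theorem~\ref{thm:moment}). With exponential durations it fails for every superpolynomial growth bound that is at least $7r$ (Corollary~\ref{cor:growth}). For these durations we also find the least expected makespan of an SP extension of the fast Fourier transform network, including its leading constant (Theorem~\ref{thm:fft}). The slowdown is unbounded, so the factor of two fails on average for a standard computation.

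We begin with an example that shows the main idea, and then give definitions. The construction and its analysis come next, followed by the lower bounds and some open questions.

\section{Motivating example}\label{sec:example}

Consider the heat diffusion example of \cite{salamon}. A rod has $w$ points, and each of $d$ time steps updates every point from its own previous value and those of its two neighbours. Let the durations be exponential with mean one. The expected makespan is then $O(d+\log w)$, by Lemma~\ref{lem:count} below. One parallel loop per time step takes about $d\ln w$.

To avoid a global barrier at every step, cut the rod into segments of length $W$, and let each segment run alone for a block of $h$ steps. Updates that need a new value from across a cut are postponed until the block ends. Each segment still needs synchronisation of its own, so the idea has to be repeated at many scales. The difficulty is that the losses accumulate. For instance, recursive trapezoidal decompositions \cite{pochoir} lose a constant factor in depth at each scale.

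The remedy is to move the cuts faster than a delay can spread. A chain of dependent updates travels at most $h$ positions during a block. Shift all the cuts by $3h$ positions after every block. Once a cut has passed the chain, the chain cannot catch up with it, and the next cut takes $\Omega(W/h)$ blocks to arrive. Every chain is therefore held up in only an $O(h/W)$ fraction of the blocks of a long computation. If $W$ is a power of $h$ slightly greater than one, these fractions have a finite sum over the scales $h=2^j$. Section~\ref{sec:structure} makes this sketch precise, for networks that need have no geometry.

\section{Background}

We mostly follow the terminology of \cite{salamon}. An \emph{activity network} $G=(V,E)$ is a finite strict partial order. We write $n=|V|$, and $d=\depth(G)$ for the largest size of a chain. A \emph{workload} $t$ gives each activity a positive duration. There are enough processors and no overheads, so the \emph{makespan} $T(G,t)$ is the largest total duration of a chain. An \emph{extension} of $G$ is a partial order on $V$ that contains $E$.

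A network is SP if it can be built from single activities by parallel composition $G_1\oplus G_2$, which adds no constraints, and series composition $G_1G_2$, which puts all of $G_1$ before all of $G_2$. Subnetworks of SP networks are SP. The \emph{level} of an activity is the largest size of a chain ending at it. The \emph{level-constrained} (LC) extension puts the levels in series.

\begin{definition}
In a \emph{random workload} the durations are independent and identically distributed, with finite mean $\mu$. For $\alpha\ge1$ its \emph{variation} of order $\alpha$ is
\[ \sigma_\alpha=\bigl(\E|t(v)-\mu|^\alpha\bigr)^{1/\alpha}/\mu . \]
We write $\ET(G)=\E\,T(G,t)$. The \emph{expected slowdown} of an extension $H$ is $\ET(H)/\ET(G)$.
\end{definition}

A largest chain shows that $\ET(G)\ge\mu d$. We write $u\to v$ for an edge of the transitive reduction. Distances are measured in the transitive reduction with directions ignored, and $\ball(v,r)$ is the set of activities within distance $r$ of $v$.

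\begin{definition}
A network has \emph{growth} $f$ if $|\ball(v,r)|\le f(r)$ for all $v$ and all $r\ge1$.
\end{definition}

A set of activities is \emph{convex} if it contains every activity that lies between two of its members. If $X$ is convex, the transitive reduction of the subnetwork $G|_X$ is contained in that of $G$. Hence $G|_X$ inherits any growth bound.

\begin{definition}
The \emph{neighbour synchronisation network} $ns_D(d,w)$ has activities $(x,i)$ for $x\in\{1,\dots,w\}^D$ and $1\le i\le d$, with $(x,i)\to(y,i+1)$ whenever $\|x-y\|_\infty\le1$.
\end{definition}

This network has growth $(3r)^{D+1}$. The example of Section~\ref{sec:example} is $ns_1(d,w)$.

An SP network $H$ has a \emph{decomposition tree} in which each series node has two children and no parallel node has a parallel child. We identify a node with its set of activities, which is convex. Each activity lies in fewer than $\depth(H)$ series nodes, since it forms a chain with one activity from the other child of each such node. Sets $S_1,\dots,S_g$ are \emph{in series} if all of $S_i$ precedes all of $S_{i+1}$ for each $i$.

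\section{Structure of networks with polynomial growth}\label{sec:structure}

In a $q$-dimensional grid of side $d$, consecutive members of a chain of size $k$ are typically about $d/k$ apart. There are thus roughly $(d/k)^{qk}$ such chains. We show that an SP extension can nearly match this count while hardly increasing the depth.

\begin{proposition}\label{prop:structure}
Let $K,q\ge1$, $p>q$ and $0<\epsilon\le1$. There is a constant $A\ge1$ such that every network with growth $Kr^q$ and depth $d$ has an SP extension $H$ with the following properties.
\begin{enumerate}
\item $\depth(H)\le(1+\epsilon)d$.
\item $H$ is a series composition of at most $A$ \emph{phases}, each of which is a parallel composition of \emph{cells}.
\item Each cell has depth at most $d$, and has at most $(Ad/k)^{pk}$ chains of size $k$, for every $k\ge1$.
\end{enumerate}
\end{proposition}

The proof needs a substitute for the moving cuts. A partition \emph{cuts} a set if the set meets more than one part. The next lemma is a padded decomposition of a known kind. It combines the random ball carving of Linial and Saks \cite{linial} and Bartal \cite{bartal} with the local lemma, as in the work of Krauthgamer and Lee \cite{krauthgamer} and Bernshteyn and Yu \cite{bernshteyn}. We prove it with the parameters we need.

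\begin{lemma}\label{lem:partitions}
For $K,q\ge1$ and $\eta>0$ there are $k_0$ and $h_0$ with the following property. Let $G$ have growth $Kr^q$, let $h\ge h_0$, and put $m=\lceil h^\eta\rceil$. Then there is a list of $m$ partitions of $V$, with parts of size at most $Kh^{(1+4\eta)q}$, such that each ball of radius $mh$ is cut by fewer than $k_0$ of them.
\end{lemma}

\begin{proof}
Put $R=mh$, $W=h^{1+4\eta}$ and $\theta=h^{-1-3\eta}$. For large $h$ we have $R\le2h^{1+\eta}\le W$. List the activities in any order, and give each activity $c$ an independent exponential radius $\rho_c$ of rate $\theta$. Assign each $v$ to the first $c$ with $\dist(c,v)\le\min\{\rho_c,W\}$. This gives a partition with parts of size at most $KW^q$. Its restriction to $\ball(v,R)$ depends only on the radii in $\ball(v,2W)$.

Let $c$ be the first activity of $\ball(v,2W)$ with $\rho_c\ge\dist(c,v)-R$. There is one, since $v$ qualifies. The exponential distribution is memoryless, so $\rho_c\ge\dist(c,v)+R$ with probability at least $e^{-2\theta R}$. If this happens, and no radius in $\ball(v,2W)$ exceeds $W$, then all of $\ball(v,R)$ is assigned to $c$. For large $h$, this ball is therefore cut with probability at most
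\[ 2\theta R+K(2W)^qe^{-\theta W}\le5h^{-2\eta}. \]

Draw $m$ such partitions independently. The event that at least $k_0$ of them cut $\ball(v,R)$ has probability at most $P=(10h^{-\eta})^{k_0}$. It is independent of the family of corresponding events for activities outside $\ball(v,4W)$. By the Lov\'asz local lemma \cite{alon}, all these events can be avoided if $ePK(4W)^q\le1$. This holds for large $h$ once the integer $k_0$ satisfies $\eta k_0>(1+4\eta)q$.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:structure})]
Choose $\eta>0$ with $p'=(1+4\eta)q<p$, and take $k_0,h_0$ from Lemma~\ref{lem:partitions}. Choose $j_0\ge1$ with $2^{j_0}\ge h_0$ and $k_0\sum_{j\ge j_0}2^{-\eta j}\le\epsilon/4$. Let $J$ be the greatest integer with $k_02^{J+1}\le\epsilon d/4$, so that
\begin{equation}\label{eq:J}
\epsilon d/(16k_0)<2^J\le d .
\end{equation}
If $J<j_0$ then $d$ is bounded by a constant, and we use the LC extension with single activities as cells. Assume that $J\ge j_0$.

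\emph{Slots.} Call the non-negative integers \emph{slots}. For $0\le j\le J$, divide the slots into consecutive \emph{$j$-blocks} of length $2^j$. We attach a partition of $V$ to each block.
\begin{itemize}
\item For $j\ge j_0$, group the $j$-blocks into consecutive \emph{rounds} of $m_j=\lceil2^{\eta j}\rceil$ blocks. The blocks of each round receive, in order, the partitions of Lemma~\ref{lem:partitions} for $h=2^j$.
\item For $0<j<j_0$, a $j$-block receives the partition of the $j_0$-block containing it.
\item A $0$-block receives the partition into single activities.
\end{itemize}
The parts for a $j$-block have size at most $A_02^{p'j}$, where $A_0=K2^{p'j_0}$. A block \emph{separates} two activities if they lie in different parts of its partition.

Give each activity a slot $\tau(v)$, working in topological order. Minimal activities get slot $0$. For an edge $u\to v$, let $B(u,v)$ be the largest block that contains $\tau(u)$ and separates $u$ from $v$. It is a $0$-block, or a $j$-block with $j\ge j_0$. Let $\tau(v)$ be the first slot that comes after all the blocks $B(u,v)$ with $u\to v$.

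\emph{The extension.} Given a block $B$, consider the activities with slots in $B$. Put two of them in the same \emph{$B$-class} if no block containing $B$, including $B$ itself, separates them. The classes of a $0$-block are single activities. If $B$ has first half $B'$ and second half $B''$, then each $B$-class is a disjoint union of $B'$-classes $X'_i$ and $B''$-classes $X''_i$. Give it the SP expression
\[ (X'_1\oplus X'_2\oplus\cdots)(X''_1\oplus X''_2\oplus\cdots), \]
omitting an empty factor. The cells are the classes of the $J$-blocks. The cells of one $J$-block form a phase, and $H$ is the series composition of the phases in order.

Thus $u$ precedes $v$ in $H$ exactly when $\tau(u)<\tau(v)$ and no block containing both slots separates $u$ from $v$. This holds whenever $u\to v$, so $H$ is an extension of $G$.

\emph{Depth.} Let $L=1+\max_v\tau(v)$, so that $\depth(H)\le L$. Trace the definition of $\tau$ backwards from slot $L-1$. This gives a path $v_1\to\cdots\to v_s$ with $s\le d$ and $\tau(v_1)=0$, in which $\tau(v_{i+1})$ is the first slot after $B_i=B(v_i,v_{i+1})$. The blocks $B_i$ are distinct, and $L\le1+\sum_i|B_i|$.

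Fix $j\ge j_0$ and a round of $j$-blocks. The $v_i$ with slots in this round are consecutive on the path, and there are at most $m_j2^j$ of them. Together with the next activity on the path, they lie in one ball of radius $m_j2^j$. Every $j$-block of the round that occurs among the $B_i$ cuts this ball, so fewer than $k_0$ do occur. Hence
\[ L\le d+\sum_{j=j_0}^{J}k_02^j\Bigl(\frac{L}{m_j2^j}+1\Bigr)\le d+\frac{\epsilon L}{4}+\frac{\epsilon d}{4}, \]
which gives $L\le(1+\epsilon)d$. By \eqref{eq:J} there are at most $32k_0/\epsilon+1$ phases, and each cell has depth at most $d$.

\emph{Chains.} Let $u_1,\dots,u_k$ be a chain of a cell, in increasing order. For $i<k$, let the smallest block containing $\tau(u_i)$ and $\tau(u_{i+1})$ be a $j_i$-block, and put $j_k=J$. Given these numbers, there are at most $A_02^{p'j_k}$ choices for $u_1$. Given also $u_i$, there are at most $A_02^{p'j_i}$ choices for $u_{i+1}$, because that block does not separate the two.

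The $k-1$ blocks just used are distinct, since the chain passes from the first half of a block to the second only once. A $J$-block contains $2^a$ blocks of length $2^{J-a}$. Therefore
\[ \sum_{i=1}^k(J-j_i)\ge\sum_{a=1}^{k-1}\lfloor\log_2a\rfloor\ge k\log_2k-4k, \]
and so $\prod_i2^{j_i}\le(16d/k)^k$. Summing over the sequences $(j_i)$ that satisfy this inequality, the number of chains is at most
\[ \sum_{(j_i)}\prod_{i=1}^kA_02^{pj_i}2^{-(p-p')j_i}
\le\Bigl(\frac{16d}{k}\Bigr)^{pk}\Bigl(\frac{A_0}{1-2^{p'-p}}\Bigr)^k. \]
This is at most $(Ad/k)^{pk}$ for a suitable $A$.
\end{proof}

\section{Bounding expected slowdown}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K,q\ge1$, $\alpha>q$ and $0<\epsilon\le1$. There is a constant $C=C(K,q,\alpha,\epsilon)$ such that every network $G$ with growth $Kr^q$ has an SP extension $H$ for which
\[ \frac{\ET(H)}{\ET(G)}\le1+\epsilon+C\sigma_\alpha+C\min\Bigl\{1,\frac{\sigma_\alpha n^{1/\alpha}}{d}\Bigr\} \]
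for every random workload with $\sigma_\alpha<\infty$.
\end{theorem}

In particular the expected slowdown is $O(1+\sigma_\alpha)$, whatever the size and shape of $G$. If $n\le d^\alpha$, it is at most $1+\epsilon+2C\sigma_\alpha$. For $ns_D(d,w)$ any $\alpha>D+1$ may be used.

\begin{proof}
Fix $p,\gamma,\theta$ with $q<p<\gamma<\alpha$ and $p/\gamma<\theta<1$. Implied constants depend only on $K,q,\alpha,\epsilon$.

\emph{The extension.} Apply Proposition~\ref{prop:structure} with $\epsilon/3$. Number the cells of all the phases as $X_1,X_2,\dots$, so that the depths $d_r=\depth(G|_{X_r})$ are non-increasing. Each $X_r$ is convex in $G$, and $|X_r|\le(Ad)^p$ by the case $k=1$ of the proposition. Apply the proposition again to each $G|_{X_r}$, and substitute the result for the cell $X_r$. This gives an SP extension $H$ with
\[ \depth(H)\le(1+\epsilon/3)^2d\le(1+\epsilon)d. \]

Call a chain of $H$ \emph{local of index $r$} if it lies in one of the new cells inside $X_r$. Every chain of $H$ is a union of at most $A^2$ local chains. A local chain of index $r$ has size at most $d_r$. There are at most $(Ad)^p(Ad/k)^{pk}$ local chains of index $r$ and size $k$.

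Let $\xi(v)=\max\{t(v)-\mu,0\}$, and put $s=\mu\sigma_\alpha$ and $\beta=\min\{\ET(G),sn^{1/\alpha}\}$. We have $T(H,t)\le(1+\epsilon)\mu d+T(H,\xi)$ and $\ET(G)\ge\mu d$. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
\E\max_{Q\text{ local}}\ \sum_{v\in Q}\xi(v)=O(sd+\beta).
\end{equation}

\emph{A bound for all local chains.} Using quantiles, we may write $\xi(v)=\varphi(Y_v)$, where $\varphi$ is non-decreasing and the $Y_v$ are independent exponentials with mean one. Since $\varphi(y)^\alpha e^{-y}\le\E\,\xi(v)^\alpha\le s^\alpha$,
\begin{equation}\label{eq:phi}
\varphi(y)\le se^{y/\alpha}.
\end{equation}
Put $Y(Q)=\sum_{v\in Q}Y_v$ and $A_1=2A/(1-\theta)$. With $r$ and $k$ denoting the index and size of $Q$, let
\[ \Xi=\sum_{Q\text{ local}}\frac{e^{\theta Y(Q)}}{2r^2(Ad)^p(A_1d/k)^{pk}} . \]
As $\E e^{\theta Y(Q)}=(1-\theta)^{-k}$, we have $\E\,\Xi\le\sum_{r,k\ge1}2^{-k}/(2r^2)\le1$. By Markov's inequality, $U=1+\max\{0,\ln\Xi\}$ satisfies $\E U^2\le5$. Put $\Lambda_r=\max\{\ln r,1+\ln d\}$. Each term of the sum is at most $\Xi$, so every local chain satisfies
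\begin{equation}\label{eq:all}
\theta Y(Q)\le pk\ln(A_1d/k)+O(U\Lambda_r).
\end{equation}

\emph{Splitting a chain.} Take a local chain of index $r$, with $Y$-values $y_1\ge y_2\ge\cdots$. Let $k$ be the last position with $y_k>\gamma\ln(A_1d/k)$, or $0$ if there is none. By \eqref{eq:phi}, the later positions contribute at most
\[ s\sum_{i\le d}(A_1d/i)^{\gamma/\alpha}=O(sd) \]
to the sum in \eqref{eq:goal}. If $k>0$, the first $k$ positions form a local chain $Q$ with $Y(Q)\ge\gamma k\ln(A_1d/k)$. Since $\theta>p/\gamma$, inequality \eqref{eq:all} gives $Y(Q)=O(U\Lambda_r)$.

Only $O(U)$ of $y_1,\dots,y_k$ can therefore exceed $\Lambda_r$. These contribute at most $\xi_1+O(U)\xi_2$, where $\xi_1\ge\xi_2$ are the two largest values of $\xi$ on $V$ (with $\xi_2=0$ if $n=1$). The others can be packed greedily into $O(U)$ groups, each with sum at most $\Lambda_r$. A group contributes at most
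\[ \Psi_r=\sup\Bigl\{\sum_{i=1}^l\varphi(z_i)\ :\ l\le d_r,\ z_i\ge0,\ \sum_{i=1}^lz_i\le\Lambda_r\Bigr\}. \]
The maximum in \eqref{eq:goal} is thus at most
\begin{equation}\label{eq:split}
O(sd)+\xi_1+O(U)\bigl(\xi_2+\max_r\Psi_r\bigr).
\end{equation}

\emph{Comparison with $G$.} We have $\E\xi_1\le\ET(G)$ and $\E\xi_1^\alpha\le ns^\alpha$, so $\E\xi_1\le\beta$. Conditioning on the first activity, in a fixed list, whose value exceeds $x$ shows that $\Pr(\xi_2>x)\le\Pr(\xi_1>x)^2$. Since $x\Pr(\xi_1>x)\le\beta$,
\[ \E\xi_2^2\le\int_0^\infty2x\Pr(\xi_1>x)^2\,dx\le2\beta^2 . \]
The Cauchy--Schwarz inequality now gives $\E(U\xi_2)=O(\beta)$.

It remains to bound the numbers $\Psi_r$. By \eqref{eq:phi} and the superadditivity of $e^x-1$, we have $\Psi_r\le s(d+e^{\Lambda_r/\alpha})$. If $\Lambda_r=1+\ln d$, this is at most $4sd$. Otherwise $\Lambda_r=\ln r$, and it is at most $sd+sn^{1/\alpha}$.

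In the latter case there is a second bound. Each of $X_1,\dots,X_r$ contains a chain of $G$ of size $d_r$. Fix $z_1,\dots,z_l$ as in the definition of $\Psi_r$. The first $l$ values of $Y$ on one of these chains are at least $z_1,\dots,z_l$ respectively with probability $e^{-\sum z_i}\ge1/r$. The $r$ chains are disjoint, so this happens on at least one of them with probability at least $1-1/e$. Hence $\Psi_r\le2\ET(G)$.

In all cases $\Psi_r\le4sd+2\beta$. Taking expectations in \eqref{eq:split} proves \eqref{eq:goal}.
\end{proof}

\section{Necessity of the moment condition}

Variation is non-decreasing in its order. The next theorem therefore shows that, for $q>1$, the condition $\alpha>q$ is exactly what is needed.

\begin{theorem}\label{thm:moment}
Let $q>1$, $\sigma>0$ and $\kappa>0$. There is a network with growth $40r^q$, and a random workload with $\sigma_q\le\sigma$, for which every SP extension has expected slowdown greater than $\kappa$.
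\end{theorem}

We use the Margulis--Gabber--Galil expanders \cite[Section 8]{hoory}. For every square $N$ there is an $8$-regular multigraph on $N$ vertices whose normalised adjacency matrix has all eigenvalues but the first at most $\lambda=5\sqrt2/8$ in absolute value. If no walk of length $k$ joins two vertex sets of sizes $xN$ and $yN$, then $xy\le\lambda^{2k}$. This is the expander mixing lemma \cite{hoory}, applied to the $k$th power of the graph.

\begin{definition}
The network $ex(N,m,\ell)$ has a \emph{junction} $(x,i)$ for each vertex $x$ of this graph and each $0\le i\le m$. For $1\le i\le m$ and each of the $8N$ arcs $(x,y)$, a chain of $\ell$ further activities leads from $(x,i-1)$ to $(y,i)$. These $8N\ell$ activities form \emph{layer} $i$.
\end{definition}

This network has at most $10Nm\ell$ activities, depth at most $3m\ell$, and $N8^m$ maximal chains. The following lemma is in the spirit of bipartite versions of Dilworth's theorem \cite{fox}.

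\begin{lemma}\label{lem:expander}
Every SP extension $H$ of $ex(N,m,\ell)$ has $\lfloor m/57\rfloor$ sets in series, each of size at least $b=152N\ell$.
\end{lemma}

\begin{proof}
We consider only activities in the layers. Let $P$ and $Q$ be disjoint sets such that no member of $P$ is comparable with a member of $Q$. We claim that one of them has size at most $b$.

Let $x_j$ and $y_j$ be the fractions of layer $j$ that lie in $P$ and $Q$. By symmetry, assume that the largest of all these fractions is $x_i$. For $j>i$, the chains of layer $i$ that meet $P$ lead to at least $x_iN$ junctions. The chains of layer $j$ that meet $Q$ leave from at least $y_jN$ junctions. No walk of length $j-i-1$ joins these two sets. The case $j<i$ is similar, so $y_j^2\le x_iy_j\le\lambda^{2(|i-j|-1)}$ for all $j\ne i$. Hence $\sum_jy_j\le1+2/(1-\lambda)<19$, and $|Q|\le b$.

List the activities as they occur in an SP expression for $H$. List them again with the operands of every $\oplus$ reversed. One activity precedes another in $H$ exactly when it is earlier in both lists. For any $a$, consider the activities that are among the first $a$ of the first list only, and those that are among the first $a$ of the second list only. These two sets have equal size and are mutually incomparable, so each has size at most $b$.

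It follows that, of the $3b$ activities in positions $a+1,\dots,a+3b$ of the first list, at least $b$ lie in the same range of the second list. Taking $a=0,3b,6b,\dots$ gives $\lfloor8N\ell m/(3b)\rfloor=\lfloor m/57\rfloor$ sets in series.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:moment})]
Fix $m$, let $\ell$ be large, and put $u=m\ell$. Choose a square $N$ with $mu^{q-1}\le N\le4mu^{q-1}$, and let $G=ex(N,m,\ell)$.

A ball of radius $r\le\ell/2$ contains at most one junction, and so has at most $16r+1$ activities. For $\ell/2<r<m^2\ell$, its size is at most $c(m)\ell$ for some function $c$. Since $q>1$, this is less than $r^q$ when $\ell$ is large. For $r\ge m^2\ell$, its size is at most $n\le40mu^q\le40r^q$. So $G$ has growth $40r^q$.

Let each activity be \emph{slow} with probability $u^{-q}$. Slow activities have duration $1+\sigma u/2$, and the others have duration $1$. Then $t(v)-1$ has $L^q$ norm $\sigma/2$, so $\sigma_q\le\sigma$. The probability that some chain of $G$ has $k$ slow activities is at most $N8^m(3u^{1-q})^k$. The sum of these bounds over $k\ge2$ tends to $0$ as $\ell\to\infty$. For large $\ell$, the greatest number of slow activities on a chain therefore has mean at most $2$, and $\ET(G)\le(3+\sigma)u$.

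Each set in Lemma~\ref{lem:expander} has size at least $u^q$, and so contains a slow activity with probability at least $1/2$. Hence $\ET(H)\ge\lfloor m/57\rfloor\sigma u/4$ for every SP extension $H$. The expected slowdown exceeds $\kappa$ if $m$ is large enough.
\end{proof}

\section{Exponential workloads}

In this section the durations are exponential with mean one. All moments are finite, so only the structure of the network can cause unbounded slowdown. The largest of $b$ durations has mean $1+\frac12+\dots+\frac1b$, which lies between $\ln b$ and $1+\ln b$. A network with $g$ sets of size at least $b$ in series thus has expected makespan at least $g\ln b$.

Let $M(G)$ be the number of maximal chains of $G$. The second part of the next lemma uses the Gumbel perturbation idea found in Hazan and Jaakkola \cite{hazan}.

\begin{lemma}\label{lem:count}
For every network $G$ and $0<\theta<1$,
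\[ \ET(G)\le\frac1\theta\Bigl(\ln M(G)+\depth(G)\ln\frac1{1-\theta}\Bigr). \]
For every SP network $H$, we have $\ET(H)\ge\ln M(H)$.
\end{lemma}

\begin{proof}
The first part follows from $e^{\theta\ET(G)}\le\E e^{\theta T(G,t)}\le M(G)(1-\theta)^{-\depth(G)}$.

Let $\Gamma$ have the distribution function $\exp(-e^{-x})$, whose mean is positive. We show by induction that $\E\psi(T(H,t))\ge\E\psi(\ln M(H)+\Gamma)$ for every non-decreasing convex $\psi$. For one activity this holds because $\Pr(\Gamma>x)\le\min\{1,e^{-x}\}$.

The functions $\psi(\max\{x,y\})$ and $\psi(x+y)$ are non-decreasing and convex in each argument. In a composition of $H_1$ and $H_2$, we may therefore replace the two makespans in turn by independent variables $\ln M(H_i)+\Gamma_i$, without increasing the expectation. Their maximum is distributed as $\ln(M(H_1)+M(H_2))+\Gamma$, which settles parallel composition. Their sum is $\ln(M(H_1)M(H_2))+\Gamma_1+\Gamma_2$, and Jensen's inequality lets us drop $\Gamma_2$. This settles series composition. Now take $\psi(x)=x$.
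\end{proof}

Over all networks, the LC extension is optimal in the worst case, up to a constant factor.

\begin{proposition}\label{prop:log}
Every LC extension has expected slowdown at most $1+\ln n$. There are arbitrarily large networks of bounded degree for which every SP extension has expected slowdown $\Omega(\log n)$.
\end{proposition}

\begin{proof}
The LC extension has expected makespan at most $d(1+\ln n)$. For the lower bound take $G=ex(N,\lceil\ln N\rceil,1)$. Lemma~\ref{lem:count} gives $\ET(G)=O(\log N)$, and Lemma~\ref{lem:expander} gives $\ET(H)=\Omega(\log^2N)$.
\end{proof}

Next we show that the constant in Theorem~\ref{thm:main} must grow with the dimension. We use a theorem of Karasev \cite{karasev}, found independently by Matdinov \cite{matdinov}. Call two points of $\{1,\dots,w\}^D$ adjacent if their $\ell_\infty$ distance is $1$. If the points are coloured with $g+1\le D$ colours, then some connected set of one colour has size at least $c_Dw^{D-g}$, where $c_D>0$ depends only on $D$.

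\begin{theorem}\label{thm:dimension}
Fix $D$, and let $G=ns_D(D+1,w)$ with $w\to\infty$. Then $\ET(G)=(1+o(1))\ln n$, and for large $w$ every SP extension $H$ has $\ET(H)\ge(D/12)\ln n$. The least expected slowdown thus lies between $D/12-o(1)$ and $D+1$.
\end{theorem}

\begin{proof}
We have $\ET(G)\ge\ln n$ and $M(G)=O(n)$, so Lemma~\ref{lem:count} gives the first statement. The LC extension has slowdown at most $D+1$. For the lower bound we may assume that $\depth(H)\le D\ln n$.

Call a node of the decomposition tree \emph{large} if its size exceeds $n^{2/3}$, and \emph{small} if its size is less than $n^{1/4}$. There are at most $Dn^{1/3}\ln n$ large series nodes, and each has at most one small child. Discard these small children. For large $w$ this discards at most $n^{2/3}$ activities.

Call a colouring \emph{good} if, in the comparability graph of $H$, every connected set of one colour has size at most $n^{2/3}$. For each node $X$ that is not small, we find a number $g(X)$ with two properties. The node contains $g(X)$ sets of size at least $n^{1/4}$ in series, and its remaining activities have a good colouring with $g(X)$ colours.
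\begin{itemize}
\item If $X$ is not large, take $g(X)=1$.
\item If $X$ is a large parallel node, let its children share their colours, and give small children the first colour. Take the maximum of $g$ over the other children, or $1$ if there are none.
\item If $X$ is a large series node, use disjoint sets of colours on its remaining children, and add their values of $g$.
\end{itemize}
Let $g=g(V)$. With one more colour for the discarded activities, we have a good colouring of $V$ with $g+1$ colours.

Suppose that $g<D$. For each point $x$, some colour occurs twice among the $D+1$ activities $(x,i)$. Give $x$ such a colour. If adjacent points $x,y$ receive the same colour, then that colour occurs at some $(x,i)$ and $(y,j)$ with $i\ne j$, and these are comparable. Activities at the same point are also comparable. Every connected set of points of one colour therefore has size at most $n^{2/3}=O(w^{2D/3})$. By Karasev's theorem, $g\ge D/3$ for large $w$.

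This inequality also holds if $g\ge D$. Hence $\ET(H)\ge g\ln n^{1/4}\ge(D/12)\ln n$.
\end{proof}

\begin{corollary}\label{cor:growth}
Suppose that $f(r)\ge7r$ for $r\ge1$, and that $f(r)/r^q\to\infty$ for every $q$. Then the least expected slowdown of an SP extension is unbounded over networks with growth $f$.
\end{corollary}

\begin{proof}
Fix $D$. Take activities $(x,i)$ with $x\in\{1,\dots,w\}^D$ and $0\le i\le D^2$. Join $(x,i)$ to $(y,i+1)$ if $x$ and $y$ differ by at most $1$ in coordinate $1+(i\bmod D)$ and agree elsewhere. Insert a chain of $\ell$ activities into every edge.

A ball of radius $r\le\ell/2$ has size at most $6r+1$. A ball of larger radius has size $O(\ell(r/\ell)^{D+1})=O(r^{D+1})$, with a constant depending only on $D$. We can therefore fix $\ell$, independently of $w$, so that the network has growth $f$.

As $w\to\infty$, its expected makespan is at most $(1+o(1))\ln w^D$ by Lemma~\ref{lem:count}. The activities $(x,i)$ with $i$ divisible by $D$ form a copy of $ns_D(D+1,w)$, and any SP extension restricts to an SP extension of this copy. By Theorem~\ref{thm:dimension} the expected slowdown is at least $D/12-o(1)$, and $D$ is arbitrary.
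\end{proof}

Finally we consider the network of the fast Fourier transform.

\begin{definition}
The \emph{butterfly} $F_d$ has activities $(x,i)$ for $x\in\{0,1\}^{d-1}$ and $1\le i\le d$, with $(x,i)\to(y,i+1)$ whenever $x$ and $y$ agree outside coordinate $i$.
\end{definition}

It has $n=d2^{d-1}$ activities and $4^{d-1}$ maximal chains. Lemma~\ref{lem:count} with $\theta=1/2$ gives $d\le\ET(F_d)\le5d$.

\begin{theorem}\label{thm:fft}
The least expected makespan of an SP extension of $F_d$ is $(1+o(1))\,d\ln d$. The least expected slowdown is therefore $\Theta(\log\log n)$.
\end{theorem}

\begin{proof}
For the upper bound we use the familiar recursive decomposition of the transform \cite{frigo}. Put $d'=\lceil d/2\rceil$ and $d''=\lfloor d/2\rfloor$. The first $d'$ levels form $2^{d''}$ disjoint copies of $F_{d'}$, and the others form $2^{d'}$ copies of $F_{d''}$. Put the two groups in series, and treat each copy recursively. The result has depth $d$, and its number of maximal chains satisfies $M_1=1$ and $M_d=2^dM_{d'}M_{d''}$. Hence $\log_2M_d\le d\lceil\log_2d\rceil$. Now apply Lemma~\ref{lem:count} with $\theta=1-1/\ln d$.

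For the lower bound, let $H$ be any SP extension, and fix $0<\eta<1$. We may assume that $\depth(H)\le d\ln d$. We show that $H$ has many maximal chains.

\emph{Paths.} Call the maximal chains of $F_d$ \emph{paths}, and give each the weight $2^{1-d}$. The total weight is $2^{d-1}$. A segment of a path on $k$ consecutive levels is determined by its two ends, and the paths that contain it have total weight $2^{1-k}$. By convexity, a path meets a node of the decomposition tree of $H$ in an interval of levels.

A \emph{crossing} consists of a series node $X=X'X''$ and two non-empty intervals of levels $I',I''$, with $I''$ immediately after $I'$. Its length is $k=|I'|+|I''|$. A path \emph{uses} the crossing if it meets $X'$ in exactly the levels $I'$, and $X''$ in exactly the levels $I''$. The paths that use it have weight at most $|X|^22^{1-k}$.

As long as the remaining paths that use some crossing have positive weight less than $2^{k-1}d^{-14}$, delete those paths. The weight deleted in such a step is at most the geometric mean of the two bounds, which is $|X|d^{-7}$. Each crossing is treated at most once, and each node has at most $d^3$ crossings. The sizes of the series nodes sum to at most $n\depth(H)\le d^32^{d-1}$. So at most a fraction $1/d$ of the weight is deleted, and the surviving weight is at least $1$.

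\emph{Counting chains.} Put $k_1=(1+14\log_2d)/\eta$ and
\[ \Phi(k)=(1-\eta)\,k\max\{0,\log_2(k/k_1)\}. \]
A crossing of length $k>k_1$ now has weight either zero or at least $2^{(1-\eta)k}$. Also, if $k=k'+k''>k_1$, the convexity of $x\log x$ gives
\begin{equation}\label{eq:Phi}
\Phi(k')+\Phi(k'')+(1-\eta)k\ge\Phi(k).
\end{equation}
Let $X$ be a node and $I$ an interval of $k\ge1$ levels. Let $\omega(X,I)$ be the weight of the surviving paths that meet $X$ in exactly the levels $I$. Let $Z(X,I)$ be the number of chains of $H|_X$ that consist of one activity from each level in $I$. We claim that
\begin{equation}\label{eq:Z}
Z(X,I)\ge\omega(X,I)\,2^{\Phi(k)} .
\end{equation}
If $k\le k_1$, this holds because each segment is such a chain and accounts for weight at most $1$. For $k>k_1$ we use induction on the tree. At a leaf, $\omega(X,I)=0$. At a parallel node, both $Z$ and $\omega$ are sums over the children.

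At a series node $X=X'X''$, classify both the paths and the chains by the set $I'$ of levels in which they meet $X'$, and put $I''=I\setminus I'$. Suppose that the paths of one class have weight $u>0$. If $I'$ or $I''$ is empty, the class has at least $u2^{\Phi(k)}$ chains by induction. Otherwise its paths are those of a crossing, so $u\ge2^{(1-\eta)k}$. By induction and \eqref{eq:Phi}, the class then has
\[ Z(X',I')\,Z(X'',I'')\ge u^2\,2^{\Phi(|I'|)+\Phi(|I''|)}\ge u\,2^{\Phi(k)} \]
chains. Summing over the classes proves \eqref{eq:Z}.

At the root, \eqref{eq:Z} gives at least $2^{\Phi(d)}$ chains of size $d$. A maximal chain of $H$ contains at most $\binom{\depth(H)}{d}\le(e\ln d)^d$ of them. By Lemma~\ref{lem:count},
\[ \ET(H)\ge\ln M(H)\ge(1-\eta)\,d\ln d-O(d\ln\ln d). \]
Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusions and further work}

For independent, identically distributed durations, the worst-case cost of series-parallel structure is governed by growth and moments. With growth $O(r^q)$ and bounded variation of some order above $q$, the cost is a constant factor. For $q>1$ no lower order suffices. If in addition $n\le d^\alpha$ and the variation is small enough, van Gemund's factor of two holds in expectation. It fails for exponential durations on stencils of high dimension, and on large butterflies.

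This bears on the language construct proposed in \cite{salamon}. In our model, and under the moment condition, direct support for neighbour synchronisation in a fixed dimension gains at most a constant factor over nested fork and join. The logarithmic loss of the usual parallel loop comes from that particular extension. For the fast Fourier transform with exponential durations, unrestricted synchronisation does gain an unbounded factor, and the standard recursive program is asymptotically the best SP extension.

The constants in Theorem~\ref{thm:main} are large, and we have not tried to reduce them. The model also ignores the cost of synchronisation itself. It would be useful to implement the moving cuts of Section~\ref{sec:example} with a few scales and to measure their effect.

Three questions remain open. The networks of Theorem~\ref{thm:moment} are not stencils, and we do not know whether $ns_1(d,w)$ has bounded expected slowdown for all distributions when the extension may depend on the distribution. We also do not know whether the least slowdown in Theorem~\ref{thm:dimension} tends to $D+1$. Finally, contention makes nearby durations dependent, and one would like to know how much dependence Theorem~\ref{thm:main} can tolerate.

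\end{document}
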